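# REPLICABLE SPLIT-CONFORMAL CALIBRATION WITH EXACT COVERAGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two analysts who calibrate one model on separate data can obtain identical prediction sets by raising their cutoffs to shared values. The known rules of this kind over-cover, and their sets grow by an amount of at least the order of the sampling error. We show that this cost can be removed under the same requirements. Our rules have marginal coverage exactly at the nominal level for every shared seed and every public sample, and they agree with probability $1-\rho$ for every continuous score distribution. With $n$ private points and a small public sample of $m$ points, the excess mean set size is of order $1/(\rho N)$, where $N=m+\rho^2n$, provided that $N\gtrsim\rho^{-2}$ and size is a smooth function of coverage. A matching lower bound allows a public sample and arbitrary prediction sets, and shows that the condition on $N$ is needed. We also determine the asymptotic constant. A rule built from three public order statistics, with no seed, attains it once $m\ge(\pi^2/2)\rho^2n$.

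## 1 INTRODUCTION

A split-conformal cutoff is a sample quantile, so two analysts with independent data almost never deploy the same prediction sets. This prevents one from auditing the other or reusing the other's cached predictions. Papamichalis et al. (2026) and Anonymous (2027) obtain identical sets with probability $1-\rho$ by moving each cutoff up to a shared value. We work in the model of the second paper. Each analyst holds $n$ points, and both see a random seed and a public sample of $m$ points, the *pilot*. They do not communicate, and each must have marginal coverage at least $1-\alpha$ conditionally on everything shared (*local validity*).

For fixed $\alpha$, Anonymous (2027) bounds the over-coverage of the pilot rules by $O(\sqrt{\log(1/\rho)}\,(n^{-1/2}+m^{-1/2}))$ with high probability. That paper also proves a worst-case lower bound of order $1/(\rho\sqrt n)$ on such a cap, for threshold rules that share only a seed and are valid with high probability. It leaves open a lower bound with a pilot, and Papamichalis et al. (2026) leave open a lower bound in expectation.

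We ask how small the mean set size can be under local validity. The answer is quadratically smaller in the sample sizes than the known bounds (Table 1). Our analysts usually deploy a common threshold, even when it lies slightly below their own cutoffs. Each corrects for this by moving, with probability of order $\rho$, to a more distant threshold.

**Table 1: The mean cost of identical sets.** Here $\alpha$ is fixed, $m\le n$ and $N=m+\rho^2n$. The size bound in the first row is for set size convex and strictly increasing in coverage. The next two rows use Assumption 1 and the sample-size conditions of their theorems.

| Rule | Shared | Mean over-coverage | Excess mean size |
|---|---|---|---|
| Earlier upward rules (Remark 1) | seed, pilot or both | $\Omega(n^{-1/2})$ | $\Omega(n^{-1/2})$ |
| Three anchors (Thm. 2) | pilot | $0$ | $O(1/(\rho m))$ |
| Three anchors (Thm. 3) | seed and pilot | $0$ | $O(1/(\rho^3n)+1/(\rho m^2))$ |
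| Any rule, worst case (Thm. 4, Cor. 1) | seed and pilot | | $\Omega(\min\{N^{-1/2},1/(\rho N)\})$ |

- *Exact coverage.* Calibration with three anchors covers with probability exactly $1-\alpha$ wherever the anchors lie (Theorem 1). Anchors taken from a pilot give agreement for every continuous score law (Theorems 2 and 3). One choice also retains the high-probability band of the earlier pilot rules.
- *Lower bounds with a pilot.* Near every distribution, every locally valid set-valued rule obeys a trade-off between over-coverage, squared error and agreement (Theorem 4). The earlier cap lower bound extends from the worst case to each distribution, with a pilot allowed (Proposition 1).
- *The constant.* We find the minimax cost up to a factor $1+o(1)$ for every limit of $m/(\rho^2n)$. The constant is $27/(8\pi)$ at one end and $4/\pi$ from $\pi^2/2$ onward (Theorem 5, Corollary 1).

For practice, the gain requires $\alpha(1-\alpha)\rho^2N$ to be large. At $\alpha=\rho=.1$ and $m=2{,}000$, the ImageNet setting of Anonymous (2027), it is not, and we claim no improvement there.

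**Related work.** The two papers above are the closest. From them we take the model, the use of pilot ranks as coverage units, the two-piece family and the binomial derivative bound. Rounding to a random grid and the coin argument behind that bound go back to Impagliazzo et al. (2022); see also Hopkins et al. (2024). Hopkins et al. (2025) study replicable learning with shared samples and bound how many are needed.

Exact coverage by random tie-breaking is the smoothed conformal predictor of Vovk et al. (2005), written as a randomized cutoff by Rossellini et al. (2023). Angelopoulos et al. (2022) bin scores to obtain privacy. Our Theorem 1(i) is smoothing applied to a partly binned score. What is new is that suitable bins make it replicable at optimal cost. Removing a bias through a rare large correction also appears in gradient sparsification (Wangni et al., 2018) and private mean estimation (Kamath et al., 2023). The latter paper proves a trade-off between bias, error and privacy, and Derumigny & Schmidt-Hieber (2023) give general bias–variance lower bounds.

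## 2 PRELIMINARIES

**Sets and scores.** Let $(X,Y)\sim P$, and let the fixed score $s(X,Y)$ have a continuous distribution function $F$. Write
$$p=1-\alpha,\qquad \omega=\alpha(1-\alpha),\qquad \sigma_k=\sqrt{\omega/k},\qquad N=m+\rho^2n .$$
We identify a prediction-set map with its graph $C\subseteq\mathcal X\times\mathcal Y$, so its coverage is $P(C)$. A threshold $t\in[-\infty,\infty]$ deploys $C_t=\{s\le t\}$, and the *oracle set* is $A_P=C_{F^{-1}(p)}$.

**Rules.** The shared variable $R$ consists of a seed, whose law does not depend on $P$, and a pilot of $m$ independent draws from $P$. A rule maps $R$, the analyst's $n$ independent draws and private randomness to a set $C$, with jointly measurable membership. It is *$\rho$-replicable* if two analysts with the same $R$ deploy different sets with probability at most $\rho$. It is *locally valid* if $\mathbb E[P(C)\mid R]\ge p$ almost surely. It is *exact* if equality holds for every value of $R$, so that a pilot from the wrong population cannot affect coverage.

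**Costs.** The mean over-coverage and the squared error of a rule are
$$\beta_P=\mathbb E P(C)-p,\qquad v_P=\mathbb E\big[P(C\setminus A_P)^2+P(A_P\setminus C)^2\big].$$
For a threshold $\tau$, $v_P=\mathbb E(F(\tau)-p)^2$. Let $\mathrm{size}(C)$ be the mean over $X$ of the cardinality or length of $C(X)$. The *excess size* is $\mathbb E\,\mathrm{size}(C)-\mathrm{size}(A_P)$.

**Order statistics.** For $k$ scores put $S_{(j)}=-\infty$ if $j\le0$ and $S_{(j)}=+\infty$ if $j>k$, and let $S[u]=S_{(\lceil u(k+1)\rceil)}$. We write $Z_{(j)}$ and $Z[u]$ for the pilot. Appendix A checks that
$$\|F(S[u])-u\|_2\le2\sigma_k\qquad\text{if }\omega k\ge1\text{ and }|u-p|\le\omega. \tag{1}$$
The mean distance $D_k$ between two independent copies of $F(S[p])$ is $(2/\sqrt\pi+o(1))\sigma_k$ (Anonymous, 2027, Appendix C).

*Remark 1 (Raising the cutoff has a first-order cost).* Suppose a $\rho$-replicable rule always has $\tau\ge S[p]$, and let $U=F(S[p])$. Then $F(\tau_A)+F(\tau_B)\ge U_A+U_B+|U_A-U_B|\mathbf 1\{\tau_A=\tau_B\}$. By Cauchy–Schwarz, $2\beta_P\ge D_n-\sqrt{2\rho\operatorname{Var}U}$, which is of order $\sigma_n$ for $\rho\le\frac12$.

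## 3 EXACT COVERAGE FROM THREE ANCHORS

Algorithm 1 merges the scores in $(t_-,t_0]$, merges those in $(t_0,t_+]$, and breaks the resulting ties at random. Our rules differ only in their anchors.

> **Algorithm 1** Calibration with three anchors
>
> **Require:** scores $S_1,\dots,S_k$, and anchors $t_-,t_0,t_+\in[-\infty,\infty]$ independent of these scores and of the test point. Write $M(t)=\#\{i:S_i\le t\}$ and $\lambda=p(k+1)$.
>
> 1. Set $t_-\leftarrow\min\{t_-,t_0\}$ and $t_+\leftarrow\max\{t_+,t_0\}$.
> 2. Draw a private $W\sim\mathrm{Unif}(0,1)$ and set $\tilde\tau\leftarrow S_{(\lfloor\lambda-W\rfloor+1)}$. If $\tilde\tau\notin(t_-,t_+]$, deploy $\tau=\tilde\tau$.
> 3. Otherwise compute $g_-=(1-W)M(t_-)+W(M(t_0)+1)$ and $g_+=(1-W)M(t_0)+W(M(t_+)+1)$. Deploy $\tau=t_-$ if $\lambda<g_-$, $\tau=t_0$ if $g_-\le\lambda<g_+$, and $\tau=t_+$ if $g_+\le\lambda$.

**Theorem 1 (Three anchors).** (i) *For every continuous $F$ and every value of the anchors, $\mathbb EF(\tau)=p$.*

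(ii) *Let $J>0$ and $\sqrt2\sigma_k\le\varepsilon\le\omega$. Suppose the input anchors satisfy $\|F(t_0)-p\|_2\le\varepsilon$ and $\|F(t_\pm)-(p\pm J)\|_2\le\varepsilon$. With $d=\min\{\sqrt2\varepsilon,\ \mathbb E|F(t_0)-p|+\sqrt2\sigma_k\}$,*
$$\mathbb P(\tau\ne t_0)\le\frac dJ+\frac{12\varepsilon^2}{J^2},\qquad v_P\le Jd+5\varepsilon^2 .$$
*(Proof: Appendix A.)*

**Why the cost is of second order.** The centre $t_0$ misses the target coverage by about $d$. A jump of length $J$, taken with probability $d/J$, cancels this error on average. Taking $J$ of order $d/\rho$ makes jumps rare enough for agreement and leaves a squared error of order $d^2/\rho$. Since the coverage error has mean zero, the linear term in the set size vanishes.

## 4 ANCHORS FROM A PUBLIC PILOT

**Theorem 2 (Seedless rule).** *Let $0<\rho\le\frac12$, $b\ge0$ and $\varepsilon=b+2\sigma_{m\wedge n}$, and assume $J:=9\varepsilon/\rho\le\omega$. Each analyst runs Algorithm 1 on its $n$ scores with $t_0=Z[p+b]$ and $t_\pm=Z[p\pm J]$. For every continuous $F$:*

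(i) *The rule is exact.*

(ii) *Both analysts deploy $t_0$ with probability at least $1-\rho/2$, and $v_P\le16\varepsilon^2/\rho$. For $b=0$ this bound is $64\omega/(\rho(m\wedge n))$.*

(iii) *If $b=\sqrt{\log(4/\rho)/(2m)}$, then with probability at least $1-\rho$ both deploy one threshold $\tau$, and $p\le F(\tau)\le p+2b+2/m$.*

*(Proof: Appendix A.)*

Part (iii) is the guarantee of the centred grid and the pilot floor (Anonymous, 2027, Theorem 3(iii) and Proposition 1(iii)), now with no mean over-coverage. The choice $b=0$ gives up that one-sided band and removes the logarithm from the cost.

## 5 ANCHORS FROM A PILOT AND A SHARED SEED

When $m<\rho^2n$, the analysts can agree on a centre that is more accurate than the pilot's quantile. Each reserves $k=\lceil\rho n\rceil$ scores for Algorithm 1 and uses the other $n_1=n-k$ scores, denoted $S'$, to place its anchors. The outer anchors need not be shared, and we take $t_\pm=S'[p\pm J]$.

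For an integer $\ell\ge1$, the seed selects a uniform residue modulo $2\ell$. Let $G$ be the number of pilot scores at most $S'[p]$, and let $j$ be the integer in $\{G-\ell+1,\dots,G+\ell\}$ with that residue. The *lattice centre* is $t_0=Z_{(j)}$.

**Theorem 3 (Seeded rule).** *Let $0<\rho\le\frac12$, $\ell=\lceil5m\sigma_n/\rho\rceil$ and $\varepsilon=7\sigma_n/\rho+2/m$, and assume $J:=9\varepsilon/\rho\le\omega$. For every continuous $F$, the rule with the lattice centre is exact and $\rho$-replicable, and $v_P\le16\varepsilon^2/\rho$. (Proof: Appendix A.)*

## 6 LOWER BOUNDS WITH A PUBLIC PILOT

Fix any $P$ with a continuous score law and put $A=A_P$. For $|\theta|\le\omega/2$ let
$$P_\theta=(p+\theta)\,P(\cdot\mid A)+(\alpha-\theta)\,P(\cdot\mid A^c).$$
Given $L>0$, write $\beta$ and $v$ for the suprema of $\beta_{P_\theta}$ and $v_{P_\theta}$ over $0\le\theta\le L$.

**Theorem 4 (Over-coverage, error and agreement).** *Let $0<\rho\le\frac1{32}$, $m\ge0$, $\omega N\ge1$ and $L=\sigma_N/32$. Let a rule with arbitrary set outputs be locally valid and $\rho$-replicable at $P_\theta$ for all $0\le\theta\le L$. If $v\le(\omega/80)^2$, then*
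$$\beta+\min\big\{\sqrt{2\rho v},\ \rho\big\}\ \ge\ \frac1{256}\sqrt{\frac{\alpha(1-\alpha)}{m+\rho^2n}} .$$
*(Proof: Appendix B.)*

The hypothesis on $v$ excludes uninformative rules, such as returning every label on a random fraction $p$ of the inputs. An informative rule with negligible over-coverage therefore needs both $v\gtrsim\omega/(\rho N)$ and $\rho^2N\gtrsim\omega$. For fixed $\alpha$, these are the cost and the sample-size condition in Corollary 1(i) below.

If validity is instead demanded with high probability, the realized coverage must often exceed the target by a first-order amount, at every law.

**Proposition 1 (The cap at each distribution).** *Take $\rho$, $N$ and $L$ as in Theorem 4. Let a threshold rule be $\rho$-replicable at $P_\theta$ for all $-L\le\theta\le0$, and let its realized coverage under $P_{-L}$ be at least $p$ with probability at least $31/32$. Then, under $P$ itself, $\mathbb P\{F(\tau)\ge p+\sigma_N/33\}\ge\frac13$. (Proof: Appendix B.)*

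## 7 THE SHARP CONSTANT AND THE SET SIZE

Fix $\alpha$ and consider sequences of $(n,m,\rho)$ with
$$\rho\to0,\qquad\rho^2N\to\infty,\qquad\rho\sqrt n\ll m\ll n,\qquad m/(\rho^2n)\to\gamma\in[0,\infty]. \tag{2}$$
Let $\xi$ be standard normal, with density $\phi$ and distribution function $\Phi$. For a step function $c:\mathbb R\to\mathbb R$ with finitely many breakpoints $z_i$, put
$$\mathcal E(c)=\mathbb E|\xi-c(\xi)|,\qquad\mathcal B(c)=\sum_i\phi(z_i).$$
Here $\xi$ stands for the pilot's standardized error and $c$ for the analysts' correction of it. The remaining error is $\mathcal E$, and $\mathcal B$ measures how often a breakpoint separates the analysts.

Let $\mathcal S$ be the closed convex hull of the pairs $(e,x)$ such that $e\ge\mathcal E(c)$ and $x\ge\mathcal B(c)$ for some $c$. For $0<\gamma<\infty$ define
$$\kappa=2\sqrt{\gamma/\pi},\qquad\Psi(\gamma)=\inf\Big\{\frac{2e^2}{1-\kappa x}:\ (e,x)\in\mathcal S,\ \kappa x<1\Big\},$$
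and put $\Psi(\infty)=4/\pi$. Finally set
$$v^\star=\frac{27}{8\pi}\cdot\frac{\omega}{\rho^3n}\quad\text{if }\gamma=0,\qquad v^\star=\Psi(\gamma)\,\frac{\omega}{\rho m}\quad\text{if }\gamma>0 .$$

**Theorem 5 (Minimax constant).** *Assume (2).*

(i) *There are threshold rules that, for every continuous $F$, are exact, are $\rho$-replicable and have $v_P\le(1+o(1))v^\star$, with the $o(1)$ free of $F$.*

(ii) *Fix any $P$, and let $L\le\omega/2$ satisfy $L/\sigma_N\to\infty$. Any set-valued rules that are locally valid and $\rho$-replicable on $\{P_\theta:0\le\theta\le L\}$ and have $\beta=o(\sigma_N)$ satisfy $v\ge(1-o(1))v^\star$.*

(iii) *$\Psi(\gamma)<4/\pi$ for $0<\gamma<\pi^2/2$, and $\Psi(\gamma)=4/\pi$ for $\gamma\ge\pi^2/2$. In the second range, (i) is attained by the seedless rule with $b=0$ and a suitable $J$.*

*(Proof: Appendix C.)*

The results so far need only continuity of $F$. Passing to set size needs a bound on curvature.

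**Assumption 1 (Smooth size).** *There are $H_1\in\mathbb R$ and $H\ge0$ such that, for all $t\in[-\infty,\infty]$,*
$$\mathrm{size}(C_t)\le\mathrm{size}(A_P)+H_1(F(t)-p)+H(F(t)-p)^2 .$$

This holds whenever mean size is a bounded function of coverage that is twice differentiable at $p$. The rules use neither constant. For the lower bound take $s(x,y)=y\in[0,1]$, measure size by length, and let $P^\circ$ be a law under which $\sqrt Y$ is uniform and independent of $X$.

**Corollary 1 (Minimax excess size).** (i) *Let $\rho\le\frac12$, $\rho\sqrt{n/\omega}\le m\le n$ and $\omega\rho^2N\ge117^2$. One of the rules of Theorems 2 and 3 is exact, is $\rho$-replicable, and has excess size at most $2704\,H\omega/(\rho N)$ under Assumption 1.*

(ii) *The laws $P^\circ_\theta$, $0\le\theta\le\omega/2$, satisfy Assumption 1 with $H=4+1/\alpha$. If $\rho\le\frac1{32}$ and $\omega N\ge1$, every set-valued rule that is locally valid and $\rho$-replicable on this family has worst-case excess size at least $c_\alpha\min\{N^{-1/2},1/(\rho N)\}$, where $c_\alpha>0$ depends only on $\alpha$.*

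(iii) *Under (2), the minimax excess size of such rules over $0\le\theta\le\sigma_N\rho^{-1/4}$ is $(1+o(1))v^\star$.*

*(Proof: Appendix D.)*

## 8 CONCLUSION

Identical prediction sets and local validity are compatible with exact coverage. Once $N\gtrsim\rho^{-2}$, the least possible growth in mean set size is of order $1/(\rho N)$, and we have identified its constant.

Several limitations remain. An analyst who jumps has realized coverage about $J$ away from the target, although this happens with probability only of order $\rho$. Agreement requires a representative pilot. The finite-sample constants are loose, and the upper and lower bounds are matched only for $\rho\sqrt n\lesssim m\le n$. We report no experiments.

## REFERENCES

A. N. Angelopoulos, S. Bates, T. Zrnic, and M. I. Jordan. Private prediction sets. *Harvard Data Science Review*, 2022.

Anonymous. Replicable split-conformal calibration in coverage units. Submission to ICLR, 2027.

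A. Derumigny and J. Schmidt-Hieber. On lower bounds for the bias-variance trade-off. *Annals of Statistics*, 2023.

M. Hopkins, R. Impagliazzo, D. Kane, S. Liu, and C. Ye. Replicability in high dimensional statistics. In *FOCS*, 2024.

M. Hopkins, R. Impagliazzo, and C. Ye. Approximate replicability in learning. arXiv:2510.20200, 2025.

R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. In *STOC*, 2022.

G. Kamath, A. Mouzakis, M. Regehr, V. Singhal, T. Steinke, and J. Ullman. A bias-accuracy-privacy trilemma for statistical estimation. arXiv:2301.13334, 2023.

P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 1990.

M. Papamichalis, R. Ruane, and T. Papamichalis. Replicable conformal prediction. arXiv:2608.23638, 2026.

R. Rossellini, R. F. Barber, and R. Willett. Integrating uncertainty awareness into conformalized quantile regression. arXiv:2306.08693, 2023.

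V. Vovk, A. Gammerman, and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

J. Wangni, J. Wang, J. Liu, and T. Zhang. Gradient sparsification for communication-efficient distributed optimization. In *NeurIPS*, 2018.

# APPENDIX

We often use that $\omega\le\min\{\alpha,p\}$ and that $u\mapsto u(1-u)$ is 1-Lipschitz on $[0,1]$.

## A PROOFS FOR SECTIONS 2 TO 5

**Proof of (1).** The variable $F(S[u])$ is a uniform order statistic, or the constant 0 or 1. Its mean $\mu$ lies in $[u,u+1/k]$ and its variance is $\mu(1-\mu)/(k+2)$. Here $\mu(1-\mu)\le2\omega+1/k\le3\omega$, and the squared bias is at most $1/k^2\le\omega/k$. □

### Proof of Theorem 1

Condition on the anchors, ordered as in line 1 of the algorithm.

**Step 1: Exactness.** We have $M(t_-)+W\le g_-\le g_+\le M(t_+)+W$. For $t<\infty$, we have $t<\tilde\tau$ if and only if $M(t)+W\le\lambda$. Therefore
$$\tilde\tau>t_+\ \Rightarrow\ g_+\le\lambda,\qquad\quad \tilde\tau\le t_-\text{ and }\tilde\tau<\infty\ \Rightarrow\ g_->\lambda. \tag{3}$$
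Define $g(z)=g_-$ on $(t_-,t_0]$, $g(z)=g_+$ on $(t_0,t_+]$, and $g(z)=M(z)+W$ elsewhere. In both branches of the algorithm, these facts show that a real $z\ne\tilde\tau$ satisfies $z\le\tau$ if and only if $g(z)\le\lambda$.

Add the test score $S_{k+1}$ and condition on the unordered set of $k+1$ scores, which are almost surely distinct. Group the scores of each of the two bins into a block, and let every other score form its own block. A block of size $l$ with $a$ scores below it contains the test score with probability $l/(k+1)$, and then $g(S_{k+1})=a+Wl$. So $g(S_{k+1})$ is uniform on $(0,k+1)$, and the coverage is $\lambda/(k+1)=p$.

**Step 2: Jump probabilities.** Put $u_0=F(t_0)$ and $w_\pm=|F(t_\pm)-u_0|$, and let $\pi_+=\mathbb P(\tau>t_0)$ and $\pi_-=\mathbb P(\tau<t_0)$. Let $M_\pm$ be the numbers of scores in the two bins. By (3), $\tau>t_0$ implies $g_+\le\lambda$, and $\tau<t_0$ implies $g_->\lambda$. Integrating over $W$ gives
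$$\pi_+\le\mathbb E\frac{(\lambda-M(t_0))_+}{M_++1},\qquad\pi_-\le\mathbb E\frac{(M(t_0)+1-\lambda)_+}{M_-+1}.$$
Consider a multinomial count vector with $k$ trials that puts $l$ points in a cell of mass $w>0$. Its probability divided by $l+1$ equals $1/((k+1)w)$ times the probability, with $k+1$ trials, of the vector with one more point in that cell. Let $(k+1)\hat u\sim\mathrm{Bin}(k+1,u_0)$. Applying this identity to each bin yields
$$w_+\pi_+\le d_+:=\mathbb E(p-\hat u)_+,\qquad w_-\pi_-\le d_-:=\mathbb E(\hat u-p)_+. \tag{4}$$
These bounds are trivial when a gap $w_\pm$ is zero.

**Step 3: Squared error.** The rank of $\tilde\tau$ has mean $\lambda$ and is supported on two adjacent integers. It has the least variance among integer variables with that mean, hence at most the binomial variance $(k+1)\omega$. So $F(\tilde\tau)$ has mean $p$ and variance at most $\omega/(k+2)+\omega/(k+1)\le\varepsilon^2$. Pointwise,
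$$(F(\tau)-u_0)^2\le w_+^2\mathbf 1\{\tau>t_0\}+w_-^2\mathbf 1\{\tau<t_0\}+(F(\tilde\tau)-u_0)^2 .$$
Take expectations and subtract $(p-u_0)^2$ from both sides. By Step 1 and (4),
$$\mathbb E(F(\tau)-p)^2\le w_+d_++w_-d_-+\varepsilon^2. \tag{5}$$

**Step 4: Averaging over the anchors.** Put $\Delta=\max_\pm|w_\pm-J|$, $d_0=d_++d_-$ and $\pi_0=\pi_++\pi_-$. Line 1 replaces a negative gap by zero, which moves it closer to $J$. Hence $\|\Delta\|_2\le2\sqrt2\varepsilon$.

The error $\hat u-u_0$ is conditionally centred, with second moment at most $(\omega+\varepsilon)/k\le2\sigma_k^2$. Hence $\|d_0\|_2\le\sqrt2\varepsilon$ and $\mathbb Ed_0\le d$.

By (4), $J\pi_0\le d_0+\pi_0\Delta$. Since $\pi_0\le1$, this gives $\|\pi_0\|_2\le3\sqrt2\varepsilon/J$, and then
$$J\,\mathbb E\pi_0\le d+\|\pi_0\|_2\|\Delta\|_2\le d+12\varepsilon^2/J.$$
Finally (5) gives $v_P\le Jd+\|\Delta\|_2\|d_0\|_2+\varepsilon^2\le Jd+5\varepsilon^2$. □

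For $\rho\le\frac12$ and $J=9\varepsilon/\rho$, Theorem 1 gives
$$\mathbb P(\tau\ne t_0)\le\Big(\frac{\sqrt2}9+\frac6{81}\Big)\rho\le\frac\rho4,\qquad v_P\le\Big(9\sqrt2+\frac52\Big)\frac{\varepsilon^2}\rho\le\frac{16\varepsilon^2}\rho. \tag{6}$$

### Proof of Theorem 2

Part (i) is Theorem 1(i). The condition $J\le\omega$ gives $\omega(m\wedge n)\ge324$ and $b\le\varepsilon\le\omega/18$. So (1) verifies the hypotheses of Theorem 1(ii), and (6) with a union bound gives (ii).

For (iii), let $j=\lceil(p+b)(m+1)\rceil$. Then $j\le m$, because $(\alpha-b)(m+1)\ge1$, and $p+b\le j/m\le p+b+2/m$. The pilot's empirical distribution function is uniformly within $b$ of $F$, except with probability at most $2e^{-2mb^2}=\rho/2$ (Massart, 1990). On that event $|F(t_0)-j/m|\le b$. Intersect it with the event in (ii). □

**Lemma 1 (Lattice centre).** *Let $U=F(S'[p])$. The two analysts' lattice centres differ with probability at most $mD_{n_1}/(2\ell)$. Moreover $\mathbb E|F(t_0)-U|\le(\ell+1)/(2m)$ and $\|F(t_0)-U\|_2\le(\ell+1)/m$.*

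*Proof.* Given the data, at most $|G_A-G_B|$ of the $2\ell$ residues give different ranks, and $\mathbb E|G_A-G_B|=mD_{n_1}$. This is the first claim.

The difference $j-G$ is uniform on $\{-\ell+1,\dots,\ell\}$ and independent of the data. So $F(t_0)$ is the $i$-th pilot level to the right or to the left of $U$, truncated at 1 or 0, with $i$ uniform on $\{1,\dots,\ell\}$. Given $U$, the pilot levels minus $U$ are independent and uniform modulo 1. For $i\le m$, the distance $|F(t_0)-U|$ is therefore at most the $i$-th order statistic of $m$ uniforms. Its first two moments are at most $i/m$ and $(i+1)^2/m^2$, and these bounds are trivial for $i>m$. Average over $i$. □

### Proof of Theorem 3

The anchors are independent of the $k$ reserved scores, so the rule is exact. The condition $J\le\omega$ gives $\omega n\ge63^2$, hence $n_1\ge n/3$ and $\omega n_1\ge1$. By (1), the levels of $S'[p]$ and $S'[p\pm J]$ are within $2\sqrt3\,\sigma_n$ of their targets in $L^2$. In particular $D_{n_1}\le2\sqrt6\,\sigma_n\le5\sigma_n$.

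By Lemma 1, the centres differ with probability at most $\rho/2$, and
$$\|F(t_0)-p\|_2\le5\sigma_n/\rho+2/m+2\sqrt3\,\sigma_n\le\varepsilon .$$
Also $\sqrt2\sigma_k\le\sqrt{2/\rho}\,\sigma_n\le\varepsilon$. So (6) applies, and the mismatch probability is at most $\rho/2+2\cdot\rho/4$. □

## B PROOFS FOR SECTION 6

**Proof mechanism.** Given $R$, a replicable rule has a most likely output, and that output usually stays fixed while $\theta$ moves by $L$. The mean output must follow $\theta$. The rare remaining outputs have to make up the difference, so they lie far away.

**Step 1: A scalar summary.** Let $T=P(C)-p$, computed under the base law. Equal sets have equal $T$. Given $R=r$ and analyst data from $P_\theta$, define:

- $\mu_r(\theta)$, the probability that two runs have different $T$;
- $a_r(\theta)=|\mathbb E[T+\theta]|$;
- $q_r(\theta)=\mathbb E(T+\theta)^2$.

Write $\mathbb E_\theta$ for expectation when the pilot also comes from $P_\theta$. Replicability gives $\mathbb E_\theta\mu_R(\theta)\le\rho$.

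With $\chi=P(C^c\mid A)+P(C\mid A^c)$, the definition of $P_\theta$ gives
$$T+\theta=P_\theta(C)-p+\theta\chi. \tag{7}$$
Let $0\le\theta\le L\le\omega/2$. The sets $A$ and $A^c$ each have $P_\theta$-mass at least $\omega/2$, and $P_\theta(A\triangle A_{P_\theta})=\theta$. Therefore
$$\chi\le\frac2\omega\big(P_\theta(C\triangle A_{P_\theta})+L\big),\qquad\|\chi\|_2\le\zeta:=\frac2\omega\big(\sqrt{2v}+L\big).$$
By local validity, $\mathbb E_\theta[P_\theta(C)-p\mid R]$ is nonnegative, and its mean is at most $\beta$. Also $\mathbb E_\theta(P_\theta(C)-p)^2\le v$. Thus
$$\mathbb E_\theta a_R(\theta)\le\bar\beta:=\beta+L\zeta,\qquad\mathbb E_\theta q_R(\theta)\le\bar v:=(\sqrt v+L\zeta)^2. \tag{8}$$

**Step 2: Atoms.** Fix $r$ and drop it from the notation. Let $h(\theta)$ be the probability that $T$ equals a given value $t$. Then $\mu\ge2h(1-h)$. Also the largest atom of $T$ has mass at least $1-\mu$, since $1-\mu$ is the sum of the squared atom masses.

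Cauchy–Schwarz gives $(\mathbb ET-t)^2\le(1-h)\mathbb E(T-t)^2$, which rearranges to $(\mathbb ET-t)^2\le\frac{1-h}h\operatorname{Var}T$. Since $T$ lies in an interval of length one, an atom also satisfies $|\mathbb ET-t|\le1-h$. For $h\ge\frac12$ we obtain
$$|t+\theta|\le a+\min\Big\{\frac1h\sqrt{\frac{\mu q}2},\ \mu\Big\}. \tag{9}$$

Next let $f\in[0,1]$ be any statistic of $k$ draws from $P_\theta$, let $K$ count the draws in $A$, and put $u=p+\theta$. Differentiating the likelihood gives
$$\Big|\frac{d}{d\theta}\mathbb Ef\Big|=\frac{|\operatorname{Cov}(f,K)|}{u(1-u)}\le\frac12\sqrt{\frac k{u(1-u)}}\le\frac1{\sqrt2\,\sigma_k}. \tag{10}$$

**Step 3: A common atom.** Now let $L=\sigma_N/32\le\omega/32$, and let $I$ be $[0,L]$ or $[-L,0]$. Call $r$ *stable* if $\mu_r(0)\le\frac14$ and $\int_I\mu_r<\sigma_n/8$.

For stable $r$ there is an atom $t_r$ with $h(0)\ge\frac34$, and this atom has $h>\frac12$ throughout $I$. Otherwise, by (10), $h$ would lie in $[\frac12,\frac34]$ on an interval of length at least $\sqrt2\sigma_n/4$. There $\mu_r\ge\frac38$, so $\int_I\mu_r\ge3\sqrt2\sigma_n/32>\sigma_n/8$.

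Let $\Lambda_\theta$ be the law of $R$. Its density with respect to $\Lambda_0$ is log-concave in $\theta$. So the minimum $\Lambda$ of the two endpoint laws satisfies $\Lambda\le\Lambda_\theta$ for all $\theta\in I$. By (10) applied to the pilot, $\Lambda$ has total mass at least $1-L\sqrt{m/(2\omega)}\ge\frac{31}{32}$. Markov's inequality, Tonelli's theorem and $L\le\sigma_n/(32\rho)$ give
$$\Lambda(\text{stable})\ge\frac{31}{32}-4\rho-\frac{8L\rho}{\sigma_n}\ge\frac{19}{32}. \tag{11}$$

### Proof of Theorem 4

Take $I=[0,L]$. For stable $r$ we have $L\le|t_r|+|t_r+L|$. Apply (9) at $\theta=0$ and $\theta=L$, and integrate against $\Lambda$. By (8), (11) and Cauchy–Schwarz,
$$\frac L2\le2\bar\beta+2\min\{\sqrt{2\rho\bar v},\rho\}.$$
Since $\sqrt{2\rho}\le\frac14$, this gives $L\le4\beta+4\min\{\sqrt{2\rho v},\rho\}+5L\zeta$. The hypotheses give $\zeta\le2\sqrt2/80+1/16<1/10$. Hence $\beta+\min\{\sqrt{2\rho v},\rho\}\ge L/8=\sigma_N/256$. □

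### Proof of Proposition 1

Take $I=[-L,0]$. Steps 2 and 3 used only replicability. By (7), a threshold has $P_{-L}$-coverage at least $p$ if and only if $T\ge L':=L/(1+L/\alpha)$, and $L'\ge\sigma_N/33$.

By Markov's inequality, the values $r$ for which this event has conditional probability below $\frac12$ at $\theta=-L$ have $\Lambda$-mass at most $\frac1{16}$. For every other stable $r$, the event intersects $\{T=t_r\}$, so $t_r\ge L'$. Under $P$ it follows that $\mathbb P(T\ge L')\ge\frac34\cdot\frac{17}{32}>\frac13$. □

## C PROOF OF THEOREM 5

Put $e_0=\mathbb E|\xi|=2\phi(0)=\sqrt{2/\pi}$.

**Lemma 2 (Step functions).** *Every $(e,x)\in\mathcal S$ satisfies (a) $e\,(x+\phi(0))\ge\frac14$ and (b) $e+x\ge e_0$.*

*Proof.* Both conditions define closed, convex, upward-closed subsets of the quadrant. So it suffices to treat $(\mathcal E(c),\mathcal B(c))$.

(a) For $0<y<\phi(0)$, let the interval $I_y=\{\phi>y\}$ contain $k_y$ breakpoints. A piece of length $l$ contributes at least $l^2/4$ to $\int|z-c(z)|\,dz$, so the integral over $I_y$ is at least $|I_y|^2/(4(k_y+1))$. Integrate over $y$ and apply Cauchy–Schwarz, using $\int|I_y|\,dy=1$ and $\int(k_y+1)\,dy=\mathcal B(c)+\phi(0)$.

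(b) On a piece $(z',z'')$, Fubini's theorem gives
$$\int_{z'}^{z''}|z-c|\,\phi(z)\,dz\ge\int_{z'}^{z''}\min\{\Phi(y)-\Phi(z'),\Phi(z'')-\Phi(y)\}\,dy .$$
Equality holds when $c$ is the conditional median of the piece, and the value is then $2\phi(c)-\phi(z')-\phi(z'')$. Thus $\mathcal E(c)\ge E(\mathcal U):=\int\operatorname{dist}(\Phi(y),\mathcal U\cup\{0,1\})\,dy$, where $\mathcal U=\{\Phi(z_i)\}$. We have $E(\varnothing)=e_0$. Since each distance is attained at a single point,
$$e_0-E(\mathcal U)\le\sum_{u\in\mathcal U}\big(e_0-E(\{u\})\big).$$

It remains to show $e_0-E(\{u\})\le f(u)$, where $f=\phi\circ\Phi^{-1}$. By the median formula, this says that
$$g(u):=2f(u/2)+2f((1-u)/2)-f(u)-2f(1/2)\ge0 .$$
We have $g(0)=0$ and $g(u)=g(1-u)$. Since $f'=-\Phi^{-1}$,
$$g'(u)=\big[\Phi^{-1}(u)-\Phi^{-1}(u/2)\big]-\big[\Phi^{-1}(1/2)-\Phi^{-1}((1-u)/2)\big].$$
For $u\le\frac12$, the brackets are increments of $\Phi^{-1}$ over intervals of equal length in $(0,\frac12]$, and the first interval lies further left. Concavity of $\Phi^{-1}$ there gives $g'\ge0$. □

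**The values in part (iii).** The function $c=0$ gives $\Psi\le2e_0^2=4/\pi$. The condition $\gamma\ge\pi^2/2$ is equivalent to $\kappa\ge2/e_0$. In that case $\kappa x<1$ implies $x<e_0$, and Lemma 2(b) gives $e^2\ge(e_0-x)^2\ge e_0^2(1-\kappa x)$. So $\Psi=4/\pi$.

If $\kappa<2/e_0$, take $c(z)=z_0\mathbf 1\{z>z_0\}$ with $z_0\to\infty$. Then $x=\phi(z_0)\to0$ and $e=e_0-z_0\Phi(-z_0)=e_0-(1+o(1))x$. So $2e^2/(1-\kappa x)<2e_0^2$ for large $z_0$.

We also record a consequence of Lemma 2(a). The maximum of $(x+\phi(0))^2(1-\kappa x)$ over $x\ge0$ is at most $4(1+\kappa\phi(0))^3/(27\kappa^2)$, so
$$\Psi(\gamma)\ge\frac{27\gamma}{8\pi(1+\kappa\phi(0))^3}. \tag{12}$$

### Proof of part (i)

**Step 1: Choosing $J$.** Let $\sigma$ be of the order of $\sigma_N$. Suppose that a choice of anchors has the following properties, for constants $e>0$ and $y<1$:

- the hypotheses of Theorem 1(ii) hold for every $J\le\omega$, with $\varepsilon=O(\sigma)$ and $\sigma_k=o(\sigma)$;
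- $\mathbb E|F(t_0)-p|\le(e+o(1))\sigma$;
- the two centres differ with probability at most $(y+o(1))\rho$.

Fix $\delta>0$ and take $J=2(1+\delta)e\sigma/((1-y)\rho)$, which tends to zero by (2). By Theorem 1 the rule is exact, and its mismatch probability is at most $(y+\frac{1-y}{1+\delta}+o(1))\rho$, which is eventually below $\rho$. Also
$$v_P\le\Big(\frac{2(1+\delta)e^2}{1-y}+o(1)\Big)\frac{\sigma^2}\rho. \tag{13}$$
All the rules below depend only on ranks, so these bounds are free of $F$. A diagonal argument removes $\delta$.

**Step 2: The case $\gamma\ge\pi^2/2$.** Use the seedless rule with $b=0$ and $\sigma=\sigma_m$. The variable $\xi_m=(p-F(Z[p]))/\sigma_m$ converges in law to $\xi$ and is bounded in $L^2$. So Step 1 applies with $e=e_0$ and $y=0$, which gives $4/\pi$.

**Step 3: The case $\gamma=0$.** Use the rule of Section 5 with $\sigma=\sigma_n/\rho$ and $\ell=\lceil3mD_{n_1}/(4\rho)\rceil$. Here $\sigma_k\le\sqrt\rho\,\sigma$ and $1/m=o(\sigma)$. By Lemma 1 and (1), Step 1 applies with $y=\frac23$ and $e=3/(4\sqrt\pi)$. Then $2e^2/(1-y)=27/(8\pi)$.

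**Step 4: The case $0<\gamma<\pi^2/2$.** Split the sample and choose the outer anchors as in Section 5, and let $\sigma=\sigma_m$. Given a step function $c$, cut the score axis at the points $Z[p+\sigma z_i]$. If $S'[p]$ falls in the piece on which $c$ takes the value $c_j$, put $t_0=Z[p+\sigma c_j]$.

For fixed $z$ let $V(z)=(F(Z[p+\sigma z])-p)/\sigma$. Up to sign, $\sigma(V(z)-V(0))$ is a uniform spacing over $O(\sqrt m)$ ranks, so its variance is $o(\sigma^2)$. Hence $V(z)=z-\xi_m+o_{\mathbb P}(1)$. The analyst's standardized level $O=(F(S'[p])-p)/\sigma$ has $L^2$ norm of order at most $\rho$. So, with probability tending to one, the analyst selects the piece that contains $\xi_m$.

It follows that $(F(t_0)-p)/\sigma$ converges in law to $c(\xi)-\xi$. It is bounded in $L^2$ by (1), because there are finitely many candidates. Thus $\mathbb E|F(t_0)-p|=(\mathcal E(c)+o(1))\sigma$.

The centres differ only if some $V(z_i)$ lies between $O_A$ and $O_B$, which are independent of the pilot. By Stirling's formula and unimodality, the rescaled Beta density of $V(z_i)$ converges uniformly to $\phi(\cdot-z_i)$. Since $\phi$ is 1-Lipschitz, the probability for one breakpoint is at most
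$$(\phi(z_i)+o(1))\frac{D_{n_1}}{\sigma}+\mathbb E\big[|O_A-O_B|(|O_A|+|O_B|)\big]=(\kappa\phi(z_i)+o(1))\rho .$$
Let the seed choose $c$ from a finite mixture. Then Step 1 applies with $e=\mathbb E\,\mathcal E(c)$ and $y=\kappa\,\mathbb E\,\mathcal B(c)$, whenever $y<1$. Such mixtures approach the infimum $\Psi(\gamma)$, and a diagonal argument finishes the proof. □

### Proof of part (ii)

First let $0<\gamma<\infty$. Pass to a subsequence along which $\rho v/\sigma_m^2\to V<\infty$. We must show that $V\ge\Psi(\gamma)$. Note that $v\to0$ by (2).

Fix $\delta\in(0,\frac14)$. Choose $M$ with $4\phi(M)\le\delta$. Since $\int2\Phi(y)\Phi(-y)\,dy=2/\sqrt\pi$, we can choose $y_0$ with
$$\int_{-y_0}^{y_0}2\Phi(y)\Phi(-y)\,dy>(1-\delta)\frac2{\sqrt\pi},\qquad\eta:=\frac{\Phi(-y_0)}2\le\delta .$$
Restrict $\theta$ to $[0,B\sigma_m]$, for a large constant $B$ chosen below. On this range, (8) holds with $\zeta\to0$. So $\bar\beta=o(\sigma_m)$ and $\rho\bar v/\sigma_m^2\to V$.

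**Step 1: Conditioning on the pilot.** Give $\theta$ the uniform prior on $[0,B\sigma_m]$. Let $\hat\theta_r$ be the fraction of pilot points in $A$, minus $p$. Call $r$ *interior* if $I_r=[\hat\theta_r-M\sigma_m,\hat\theta_r+M\sigma_m]$ lies in $[0,B\sigma_m]$. By Chebyshev's inequality, this fails with probability at most $(2M+2\sqrt B+2)/B$.

For interior $r$, the pilot's log-likelihood is maximal at $\hat\theta_r$, and its second derivative is $-(1+o(1))/\sigma_m^2$ uniformly on the prior's support. So the posterior density of $z=(\theta-\hat\theta_r)/\sigma_m$ is at least $(1-o(1))\phi(z)$ on $[-M,M]$.

Let $\overline{\mathbb E}$ average over $r$ conditionally on being interior. For large $B$, and far enough along the sequence, every measurable $f\ge0$ satisfies
$$\overline{\mathbb E}\int_{-M}^Mf_r(\hat\theta_r+\sigma_mz)\,\phi(z)\,dz\le(1+\delta)\sup_\theta\mathbb E_\theta f_R(\theta). \tag{14}$$
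From now on we identify $I_r$ with $[-M,M]$.

**Step 2: The step function of a rule.** Fix an interior $r$. Call $\theta\in I_r$ *good* if $T$ has an atom $t(\theta)$ of mass at least $1-\eta$, and *bad* otherwise. At bad points $\mu_r\ge\eta$.

By (10), good points with different atoms are at distance at least $\sqrt2(1-2\eta)\sigma_n$. So the good set is closed, and its atom changes across finitely many *gaps*. A gap is an open interval of bad points whose endpoints are good and have different atoms. In each gap choose a point $\theta_*$ at which the mass $h$ of the left endpoint's atom equals $\frac12$.

Let $c_r$ have these points as its breakpoints. On each piece, give it the value $-(t+\hat\theta_r)/\sigma_m$, clipped to $[-M,M]$, where $t$ is the common atom of the good points of that piece. If no point is good, put $c_r=0$. Splitting the line into good points, bad points and $|z|>M$ gives
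$$\mathcal E(c_r)\le e_r:=\int_{\rm good}\frac{|t(\theta)+\theta|}{\sigma_m}\,\phi\,dz+\frac{2M}\eta\int_{\rm bad}\mu_r\,\phi\,dz+\delta. \tag{15}$$

**Step 3: The cost of a breakpoint.** By the Neyman–Pearson lemma, the most powerful level-$\frac12$ test of $\theta_*$ against $\theta_*+\sigma_ny$ thresholds the number of the analyst's points in $A$. By the Berry–Esseen theorem, its power is $\Phi(|y|)+o(1)$, uniformly in $\theta_*$ and $|y|\le y_0$. Comparing it with the tests $\{T=t\}$ and $\{T\ne t\}$ gives
$$\Phi(-|y|)-o(1)\le h(\theta_*+\sigma_ny)\le\Phi(|y|)+o(1).$$
On the window $|y|\le y_0$ we therefore have $\eta<h<1-\eta$. So the window contains no good point and lies inside its gap, and different windows are disjoint.

On the window, $\mu_r\ge2h(1-h)\ge2\Phi(y)\Phi(-y)-o(1)$. Also $\sigma_n/\sigma_m=(\sqrt\gamma+o(1))\rho$, so $\phi(z)$ varies there by a factor $1+o(1)$. Summing over the windows, eventually
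$$\mathcal B(c_r)\le x_r:=\frac1{(1-\delta)\kappa\rho}\int_{\rm bad}\mu_r\,\phi\,dz .$$
Thus $(e_r,x_r)\in\mathcal S$. These two numbers are measurable in $r$, since a good atom is the conditional median of $T$. By convexity, $(\bar e,\bar x):=\overline{\mathbb E}(e_r,x_r)$ lies in $\mathcal S$.

**Step 4: Dividing the mismatch probability.** By (14), the mismatch left for the good points satisfies
$$0\le\overline{\mathbb E}\int_{\rm good}\mu_r\,\phi\,dz\le\rho\,[\,1+\delta-(1-\delta)\kappa\bar x\,].$$
The middle term of (15) has mean $O(\rho)$. Bound the first term by (9) with $h\ge1-\delta$, and then use Cauchy–Schwarz, (8) and (14). This gives
$$\bar e\le\delta+o(1)+\frac1{1-\delta}\Big\{\frac{1+\delta}2\cdot\frac{\rho\bar v}{\sigma_m^2}\,[\,1+\delta-(1-\delta)\kappa\bar x\,]\Big\}^{1/2}.$$
The last two displays bound the limit points of $(\bar e,\bar x)$ uniformly in $\delta$. Take a limit point along the sequence, and then another as $\delta\to0$. We obtain $(e,x)\in\mathcal S$ with $2e^2\le V(1-\kappa x)$. Lemma 2(a) gives $e>0$. So $\kappa x<1$ and $V\ge\Psi(\gamma)$.

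**Step 5: The endpoints.** A rule may ignore extra data, so lower bounds for larger samples apply to it. If $\gamma=\infty$, enlarge $n$ until $m/(\rho^2n)\to\pi^2/2$, and use $\Psi(\pi^2/2)=4/\pi$.

If $\gamma=0$, enlarge $m$ to $\lceil\gamma'\rho^2n\rceil$ for a fixed $\gamma'>0$. This gives $v\ge(1-o(1))\frac{\Psi(\gamma')}{\gamma'}\cdot\frac{\omega}{\rho^3n}$, and we let $\gamma'\to0$ in (12). Both enlargements change $N$ by a bounded factor, so the hypotheses are preserved. □

## D PROOF OF COROLLARY 1

(i) For an exact threshold rule, taking expectations in Assumption 1 bounds the excess size by $Hv_P$. If $m\ge\rho^2n$, use Theorem 2 with $b=0$, for which $\varepsilon\le2\sqrt2\,\sigma_N$. Otherwise use Theorem 3. There $1/m\le\sigma_n/\rho$, so $\varepsilon\le9\sigma_n/\rho\le13\sigma_N$. In both cases $J\le117\sigma_N/\rho\le\omega$ and $v_P\le16\cdot13^2\,\omega/(\rho N)$.

(ii) Under $P^\circ_\theta$, the quantile function of $Y$ is $Q=\psi^2$. Here $\psi$ is continuous and piecewise linear with $\psi(0)=0$. Its slope is $a_-=p/(p+\theta)$ up to $p+\theta$, and $a_+=\alpha/(\alpha-\theta)$ beyond. A threshold with coverage $u$ has size $Q(u)$. Expanding the square with $x=u-p$ gives
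$$Q(u)-Q(p)-Q'(p)x\le a_+^2x^2+\frac{2\theta(x-\theta)_+}{\alpha-\theta}. \tag{16}$$
Since $\theta\le\alpha/2$ and $\theta(x-\theta)_+\le x^2/4$, Assumption 1 holds with $H=4+1/\alpha$.

For an arbitrary set $C$, use the coordinate $u=Q^{-1}(y)$, which is uniform and independent of $X$. Write $A_\theta$ for the oracle set $\{u\le p\}$. Since $Q'$ is increasing,
$$\mathrm{size}(C)-\mathrm{size}(A_\theta)=Q'(p)\big(P^\circ_\theta(C)-p\big)+\int_{C\triangle A_\theta}|Q'(u)-Q'(p)|\,dP^\circ_\theta .$$
We have $Q'(p)=2pa_-^2$ and $|Q'(u)-Q'(p)|\ge2a_-^2|u-p|$. On a set of mass $w$ that lies on one side of $p$, the integral of $|u-p|$ is at least $w^2/2$. Hence
$$\text{excess size at }P^\circ_\theta\ \ge\ a_-^2\big(2p\,\beta_{P^\circ_\theta}+v_{P^\circ_\theta}\big). \tag{17}$$
Both terms are nonnegative, and $a_-\ge\frac23$. By Theorem 4, at least one of the following holds: $v>(\omega/80)^2$, or $\beta\ge\sigma_N/512$, or $2\rho v\ge(\sigma_N/512)^2$. In each case (17) gives the claim.

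(iii) On this range of $\theta$, $a_\pm\to1$ and $\theta=o(\sqrt{v^\star})$ uniformly. So (16) and Theorem 5(i) give the upper bound. Conversely, suppose the worst-case excess size is at most $v^\star$ along a subsequence. Since $v^\star=o(\sigma_N)$, (17) gives $\beta=o(\sigma_N)$. Theorem 5(ii) and (17) then show that the worst-case excess size is at least $(1-o(1))v^\star$. □
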